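# A short convergence proof for Delaunay-based global exploration with Voronoi-based local refinement

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the convergence theorems of Alimo, Beyhaghi, and Bewley for their hybrid Δ-DOGS algorithm on a box. We assume that the objective has a Lipschitz gradient, that the model Hessians are uniformly bounded, and that the interpolants and their Hessians are uniformly bounded above. These conditions follow from the original ones. If the algorithm runs indefinitely, the limit of the best computed value is at most the larger of the target value and the global minimum. Moreover, every limit point of the best points at mesh refinement iterations is a KKT point. Both results come from one observation: unless the best values converge to the global minimum, both sides of the algorithm's switching test are at most a constant times the squared mesh size whenever the mesh is refined.**

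## I. Introduction

Consider the bound-constrained problem

$$\text{minimize } f(x) \quad\text{over}\quad B=\{x\in\mathbb R^n \mid a\le x\le b\}, \tag{1}$$

where $a<b$ and $f$ is smooth, possibly nonconvex, and costly to evaluate. A target value $f_0$ is given. It is called *achievable* if $f_0\ge f^*:=\min_B f$.

Two kinds of methods are commonly applied to (1). *Derivative-based* methods, such as trust-region methods [4], use a local model to approach a stationary point. *Derivative-free* response surface methods explore all of $B$ using an interpolant and a measure of its uncertainty. In Δ-DOGS [2], [3], this measure is built on a Delaunay triangulation of the data. Schemes that interleave global and local steps include TREGO [5] and LAGO [6].

Alimo, Beyhaghi, and Bewley [1] combined Δ-DOGS with a gradient-based step whose trust region is the Voronoi cell of the best datapoint. Under smoothness assumptions, their two theorems assert that an achievable target is reached, at least in the limit, and that the best points at mesh refinements accumulate only at KKT points. Their analysis takes its global half from [2]. Its local half rests on a five-part lemma about active constraints and on the singular values of matrices formed from hypercube vertices. We know of no later proof of these theorems.

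This paper proves both theorems from first principles, under assumptions implied by those of [1]. The five-part lemma is replaced by the comparison of the local step with a single gradient step. The switching test of the algorithm then joins the local and global halves.

Several ingredients have earlier sources.

- The use of a grid whose rounding preserves active bounds, and the estimate at global steps (Lemma 1), follow the approach of [2]. No novelty is claimed for them.
- The properties of the uncertainty function are those of [3]; see also [7].
- Drawing conclusions at the iterations where the mesh shrinks is standard in direct search [8]. The last step of Theorem 2 is the usual Cauchy decrease argument [4].
- Completing the square around a gradient step is the device of geometric descent [9].
- Demirci, Sabug, Fasel, and Kerrigan [10, §3] observe, for a different and unconstrained method, that the center of an isotropic quadratic upper envelope touching the data at the best point lies in that point's Voronoi cell. Lemma 2 applies this observation on a face of $B$.

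The paper is organized as follows. Section II recalls the algorithm, Section III contains the proof, Section IV compares it with that of [1], and Section V concludes.

## II. A Brief Review of the Hybrid Algorithm

Norms are Euclidean, and $D=\|b-a\|$. For $x\in B$, let

$$F(x)=\{v\in B \mid v_i=x_i \text{ whenever } x_i\in\{a_i,b_i\}\}$$

be the smallest face of $B$ containing $x$. A sufficiently short step from $x$ in any direction parallel to $F(x)$ stays in $B$.

*Definition 1:* The *grid* $B_\ell$ consists of the points of $B$ with $x_i-a_i\in 2^{-\ell}(b_i-a_i)\mathbb Z$ for all $i$. A *quantizer* of $x\in B$ is any point of $B_\ell$ nearest to $x$. Put $t=2^{-\ell-1}$ and $\delta=tD$.

The grids are nested. Quantization rounds each coordinate separately, and half the spacing in coordinate $i$ is $t(b_i-a_i)$. This gives two facts.

**(G1)** Every quantizer $y$ of $x$ satisfies $y\in F(x)$ and $\|y-x\|\le\delta$.

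**(G2)** If $z\in B_\ell$ and $v\in B$, then $z$ is a quantizer of $z+t(v-z)$.

At iteration $k$, the evaluated points form a set $S_k\subseteq B_{\ell_k}$, and $t_k,\delta_k$ denote the values of $t,\delta$ at level $\ell_k$. The uncertainty function requires a triangulation of all of $B$. We therefore let $T_k\supseteq S_k$ be a finite set containing the corners of $B$, with $T_k\setminus S_k\subset\partial B$. This allows $T_k=S_k$, and it also allows unevaluated support points on the boundary.

*Definition 2:* Take a Delaunay triangulation of $T_k$. To a simplex with circumcenter $o$ and circumradius $R$, associate the quadratic $Q(x)=R^2-\|x-o\|^2$. It vanishes at the vertices of that simplex, and the Delaunay property says that $Q\le0$ on $T_k$. The *uncertainty function* $e_k$ equals, on each simplex, the associated quadratic.

Write $x\in B$ as a convex combination $\sum_j\lambda_jv_j$ of the vertices of a simplex containing it. Expanding the squares shows that the quadratic $Q$ of any simplex satisfies

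$$Q(x)=\sum_j\lambda_jQ(v_j)+\sum_j\lambda_j\|v_j-x\|^2 .$$

The first sum is never positive, and it is zero for the simplex with vertices $v_j$. Hence

$$e_k(x)\ge Q(x)\ \text{ for every such } Q,\qquad e_k(x)\ge \operatorname{dist}(x,T_k)^2 . \tag{2}$$

*Definition 3:* Let $p_k$ interpolate $f$ on $S_k$. The *search function* is

$$s_k(x)=\begin{cases}\big(p_k(x)-f_0\big)/e_k(x) & \text{if } p_k(x)>f_0,\\ p_k(x)-f_0&\text{otherwise,}\end{cases}$$

where division of a positive number by zero gives $+\infty$. For continuous $p_k$, this function is lower semicontinuous and has a finite minimum on $B$.

*Definition 4:* Let $z_k$ minimize $f$ over $S_k$. Its *Voronoi cell* and *local model* are

$$V_k=\{x\in B\mid \|x-z_k\|\le\|x-w\|\ \text{ for all } w\in S_k\},$$

$$q_k(x)=f(z_k)+\nabla f(z_k)^T(x-z_k)+\tfrac12(x-z_k)^TH_k(x-z_k),$$

where $H_k$ is symmetric, for example a BFGS approximation of the Hessian.

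---

**Algorithm 1** (Algorithm 2 of [1]). Fix $0<\eta\le1$, a level $\ell_0$, and a nonempty set $S_0\subseteq B_{\ell_0}$. For $k=0,1,\dots$:

1. Find a minimizer $x_k$ of $q_k$ over $V_k$, and set $m_k=f(z_k)-q_k(x_k)$.
2. If
$$m_k>\eta\,\big(f(z_k)-f_0\big), \tag{3}$$
let $y_k$ be a quantizer of $x_k$ on $B_{\ell_k}$ (a *local* iteration). Otherwise, let $y_k$ be a quantizer of a minimizer $\hat x_k$ of $s_k$ over $B$ (a *global* iteration).
3. If $y_k\notin S_k$, evaluate $f(y_k)$ and add $y_k$ to the data. Otherwise, increase the level by one (a *mesh refinement*).

---

We let the algorithm run indefinitely, and denote the set of mesh refinement iterations by $\mathcal R$. Each grid is finite, so only finitely many points can be added at a given level. Thus $\mathcal R$ is infinite and $\delta_k\to0$. The values $f(z_k)$ are nonincreasing, so they have a limit $f_\infty\ge f^*$.

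## III. Analysis

We establish the two properties considered in [1].

1. *Target achievability:* if $f_0\ge f^*$, then $f_\infty\le f_0$.
2. *Local minimum convergence:* every limit point of $(z_k)_{k\in\mathcal R}$ is a KKT point of (1). As in [1], this is a first-order statement.

Throughout, the following hold with constants $M>0$ and $P\ge0$ independent of $k$.

*Assumption 1:* The gradient $\nabla f$ is $M$-Lipschitz on $B$.

*Assumption 2:* Each $p_k$ is twice differentiable, with $\nabla^2p_k\preceq MI$ and $p_k\le f_0+P$ on $B$.

*Assumption 3:* $\|H_k\|\le M$.

*Remark 1:* In [1], $\nabla f$ is $K$-Lipschitz, $\nabla^2p_k\prec2\hat KI$, and both $p_k$ and $\nabla q_k$ are $\hat L$-Lipschitz. Since $p_k(z_0)=f(z_0)$, these hypotheses give ours with $M=\max\{K,2\hat K,\hat L\}$ and $P=|f(z_0)-f_0|+\hat LD$.

### A. Bounding the two sides of the switching test

The first lemma bounds the right side of (3) at global mesh refinements. The second bounds the left side at local ones. In both proofs we drop the index $k$.

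*Lemma 1:* Let $k\in\mathcal R$ be global, and put $\sigma_k=\max\{0,\min_B s_k\}$. Then

$$f(z_k)-f_0\le(M/2+\sigma_k)\,\delta_k^2 .$$

*Proof:* The point $\hat x$ minimizes $p-\sigma e$ over $B$, and the minimum is at most $f_0$. Indeed, if $s(\hat x)<0$, then $\sigma=0$ and $\hat x$ minimizes $p$, with $p(\hat x)<f_0$. If $s(\hat x)\ge0$, then $s\ge\sigma\ge0$ on $B$, so $p-f_0\ge\sigma e$ on $B$, with equality at $\hat x$.

Let $Q$ be the quadratic of a simplex containing $\hat x$. By (2), the smooth function $\varphi=p-\sigma Q$ lies above $p-\sigma e$ and agrees with it at $\hat x$. So $\hat x$ also minimizes $\varphi$ over $B$. By (G1), $y\in F(\hat x)$, and therefore $\nabla\varphi(\hat x)^T(y-\hat x)=0$.

Since $y\in S$, we have $f(y)=p(y)$ and $Q(y)\le0$. Taylor's theorem, with $\nabla^2\varphi\preceq(M+2\sigma)I$ and $\|y-\hat x\|\le\delta$, now gives

$$f(z)\le f(y)\le\varphi(y)\le f_0+(M/2+\sigma)\,\delta^2. \qquad\blacksquare$$

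*Lemma 2:* Let $k\in\mathcal R$ be local. Then $m_k\le4M\delta_k^2$.

*Proof:* The point $z$ is a nearest datapoint to $x$, and the datapoint $y$ is a nearest grid point to $x$. So every datapoint $w$ with $\|x-w\|=\|x-z\|$, including $z$, is a quantizer of $x$. By (G1), all these points lie in $F=F(x)$, and $u=x-z$ satisfies $\|u\|\le\delta$.

Let $g$ be the orthogonal projection of $\nabla f(z)$ onto the directions parallel to $F$, and consider the gradient step

$$c=z-g/M .$$

For each $w$ as above, the minimality of $f(z)$ and Assumption 1 give

$$0\le f(w)-f(z)\le g^T(w-z)+\tfrac M2\|w-z\|^2=\tfrac M2\big(\|w-c\|^2-\|z-c\|^2\big).$$

Thus $c$ satisfies every Voronoi constraint that is active at $x$. It also satisfies every bound that is active at $x$, because $c-x$ is parallel to $F$. Since $V$ is a polyhedron, $c-x$ is a feasible direction at $x$. The optimality of $x$ yields

$$0\le\nabla q(x)^T(c-x)=(g+Hu)^T(c-x).$$

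Substituting $g=-M(c-x)-Mu$, we obtain

$$M\|c-x\|^2\le(Hu-Mu)^T(c-x)\le2M\delta\,\|c-x\| .$$

Hence $\|c-x\|\le2\delta$, and so $\|g\|\le3M\delta$. Finally, $u$ is parallel to $F$, so

$$m=-g^Tu-\tfrac12u^THu\le4M\delta^2. \qquad\blacksquare$$

The test (3) always selects the type of step whose lemma bounds the larger side. This leads to the following estimate.

*Lemma 3:* If $f_\infty>f^*$, there is a constant $C$ such that

$$\max\big\{m_k,\ \eta\,(f(z_k)-f_0)\big\}\le C\delta_k^2\qquad\text{for all }k\in\mathcal R. \tag{4}$$

*Proof:* By continuity, the interior of $B$ contains an open ball, with center $x^\circ$ and radius $r>0$, on which $f<f_\infty$. This ball contains no datapoint and no boundary point, so it misses every $T_k$. By (2), $e_k(x^\circ)\ge r^2$. Assumption 2 then gives $s_k(x^\circ)\le P/r^2$, so $\sigma_k\le P/r^2$ at every global iteration.

Take $C=4M+P/r^2$. At a local iteration, the maximum in (4) is the first term, and Lemma 2 applies. At a global iteration, it is the second term, and Lemma 1 applies because $0<\eta\le1$. $\blacksquare$

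### B. Establishing target achievability

*Theorem 1:* Under Assumptions 1–3, $f_\infty\le\max\{f_0,f^*\}$. If infinitely many mesh refinements are local, then $f_\infty\le f_0$.

*Proof:* If $f_\infty>f^*$, letting $k\to\infty$ in (4) gives $f_\infty\le f_0$. This proves the first claim. For the second, (3) and Lemma 2 give $\eta(f(z_k)-f_0)<4M\delta_k^2$ at each local mesh refinement, and $\delta_k\to0$. $\blacksquare$

In particular, suppose that the target is achievable and that no datapoint ever satisfies $f\le f_0$. Then $f_\infty=f_0$, and every limit point of $(z_k)$ has value $f_0$. Such points exist because $B$ is compact.

### C. Establishing local minimum convergence

A point $\bar z\in B$ is a KKT point of (1) exactly when

$$\nabla f(\bar z)^T(v-\bar z)\ge0\qquad\text{for all }v\in B. \tag{5}$$

Indeed, both conditions say that $\partial_if(\bar z)\ge0$ if $\bar z_i<b_i$, and $\partial_if(\bar z)\le0$ if $\bar z_i>a_i$.

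*Theorem 2:* Under Assumptions 1–3, and for any target $f_0$, every limit point $\bar z$ of $(z_k)_{k\in\mathcal R}$ is a KKT point of (1).

*Proof:* We have $f(\bar z)=f_\infty$. If $f_\infty=f^*$, then $\bar z$ is a global minimizer and (5) holds.

Otherwise, fix $v\in B$ and $k\in\mathcal R$. The point $x'=z_k+t_k(v-z_k)$ is within $\delta_k$ of $z_k$. It lies in $V_k$ by (G2), since all datapoints are on the grid. By (4) and the minimality of $q_k(x_k)$,

$$C\delta_k^2\ \ge\ m_k\ \ge\ f(z_k)-q_k(x')\ \ge\ -t_k\nabla f(z_k)^T(v-z_k)-\tfrac M2\delta_k^2 .$$

Dividing by $t_k=\delta_k/D$ gives

$$\nabla f(z_k)^T(v-z_k)\ge-(C+M/2)\,D\,\delta_k .$$

Passing to the limit along a subsequence with $z_k\to\bar z$ proves (5). $\blacksquare$

## IV. Comparison with the Original Proof

Theorem 1 contains Theorem 1 of [1], together with the target achievability property stated in §IV of that paper. Theorem 2 is Theorem 2 of [1]. The arguments differ in three respects.

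*Local steps.* Lemma 1 of [1] estimates the gradient separately along Voronoi normals, normals to the bounds, and directions orthogonal to both. It recombines these estimates through a scaling factor $\rho$, defined by the smallest singular value over a family of hypercube matrices. The resulting bound along the face is $(1+\sqrt n\rho)\hat K\delta_k$. Lemma 2 above tests the single direction $c-x$ and obtains $3M\delta_k$, with no explicit dependence on $n$. The final limit is taken in the fixed inequality (5), so there is no need to track active sets.

*Global steps.* For these, [1] cites the convergence theory of [2]. Here they are handled by Lemma 1 and by one ball that contains no data. The condition on $\nabla^2(f-p_k)$ in Assumption 2 of [1] is not used.

*Coverage.* The proof of Lemma 1 of [1] uses the fact that $z_k$ is a quantizer of $x_k$. This is deduced from $y_k\in S_k$, which is justified at local iterations. At global iterations, however, $y_k$ quantizes $\hat x_k$ instead. Theorem 2 is stated for all mesh refinements, and estimate (4) covers both types.

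## V. Conclusions

Under Assumptions 1–3, the convergence of the hybrid Δ-DOGS algorithm follows from three observations.

- At a local mesh refinement, the direction toward a gradient step along the active face is feasible for the Voronoi cell. This makes the predicted decrease $O(\delta_k^2)$.
- At a global mesh refinement, rounding within a face has only a second-order cost. Unless the best values tend to $f^*$, the excess over the target is therefore at most $O(\delta_k^2)$.
- The switching test carries each bound over to the other quantity. The bound on the excess gives target achievability, and the bound on the predicted decrease gives the KKT conditions.

The proof uses the model Hessians only through Assumption 3. As in [1], their boundedness is a hypothesis, and it is not derived from the BFGS formula.
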